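\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[title]{appendix}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}

\title{Under Moment Conditions on the Noise, Doubly-Stochastic Affinities\\ Cannot Be Recovered Below a Logarithmic Kernel Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The doubly-stochastic normalization of the Gaussian kernel removes the bias that heteroskedastic noise introduces into pairwise distances. Landa, Coifman and Kluger proved that its error is of order $m^{-1/2}$ in dimension $m$, assuming only a bound on the noise covariances, when the number of points $n$ and the kernel width $\varepsilon$ are fixed. We determine how far this guarantee can be extended. Under their assumptions, and for $n\geq\min\{m,e^{2/\varepsilon}\}$, the smallest mean squared Hellinger error that any estimator of the clean affinities can guarantee is of order $\min\{1,e^{2/\varepsilon}/m\}$. Hence, for $n\geq m$, recovery has a sharp threshold at the width $\varepsilon=2/\log m$. Controlling $r$ moments of the noise only moves the large-sample threshold to $4/(r\log m)$. The optimal error is attained by clipping the inner products before normalizing. Without clipping, and at a fixed width, convergence in the Frobenius norm is guaranteed if and only if $n=o(m^{r/4}\log^{r/2}m)$. In particular, the original theorem extends to $n$ proportional to $m$, a case its authors left open, exactly when $r\geq4$. For $r<4$, identically distributed noise can create polynomially many spurious leading eigenvalues on every dataset.
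\end{abstract}

\section{Introduction}
\subsection{The doubly-stochastic affinity matrix}
Many methods for clustering and dimensionality reduction start from a weighted graph on the data. For points $\x_1,\ldots,\x_n\in\mathbb{R}^m$ and a kernel width $\varepsilon$, let $K_{i,j}=\exp(-\Vert\x_i-\x_j\Vert^2/\varepsilon)$ for $i\neq j$, and let $K_{i,i}=0$. The \textit{doubly-stochastic affinity matrix} is $W=\operatorname{diag}(\mathbf{d})K\operatorname{diag}(\mathbf{d})$, where the positive \textit{scaling factors} $\mathbf{d}$ make every row of $W$ sum to $1$. Such factors exist and are unique for every symmetric matrix of order $n\geq3$ with zero diagonal and positive off-diagonal entries~\cite[Lemma 1]{LCK}.

It is convenient to work with the logarithm of the kernel. For a real symmetric matrix $G$, let $\cS(G)$ be the doubly-stochastic matrix with zero diagonal whose other entries have the form
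\begin{equation}
\cS(G)_{i,j}=u_i\,e^{G_{i,j}}\,u_j,\qquad u_1,\ldots,u_n>0. \label{eq:S}
\end{equation}
The squared norms of the points are absorbed by the scaling factors, and so
\begin{equation}
W=\cS(G),\qquad G_{i,j}=\beta\langle\x_i,\x_j\rangle,\qquad \beta\overset{\text{def}}{=}2/\varepsilon. \label{eq:W}
\end{equation}

\subsection{Robustness to noise}
Suppose that we observe $\tx_i=\x_i+\eta_i$, where the $\x_i$ are deterministic and the $\eta_i$ are pairwise independent, with mean zero and covariances $\Sigma_i$. Let $\tG$ and $\tW$ be given by~\eqref{eq:W} for the noisy points. Kernel matrices under high-dimensional noise were studied in~\cite{EK,EKW}, where the usual normalizations were shown to be robust if the diagonal is removed and the noise magnitudes are equal. Landa, Coifman and Kluger~\cite[Theorem 3]{LCK} showed that $\tW$ does not need equal magnitudes: for fixed $n$ and $\varepsilon$,
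\begin{equation}
\Vert\x_i\Vert\leq1,\quad\Vert\Sigma_i\Vert_2\leq C_\eta m^{-1}\quad\text{for all }i\qquad\Longrightarrow\qquad\Vert\tW-W\Vert_F=\mathcal{O}_p(m^{-1/2}). \label{eq:LCK}
\end{equation}
The constant in~\eqref{eq:LCK} comes from a compactness argument. Section 4 of~\cite{LCK} asks how the rate depends on $n$ and on the covariances, and singles out the case where $n/m$ tends to a constant.

Later work allows $n$ to grow, under stronger assumptions. Landa and Cheng~\cite{LC} obtained entrywise error bounds for data on a manifold with sub-Gaussian noise, for $n$ polynomial in $m$ and with an unspecified dependence on $\varepsilon$. Cheng and Landa~\cite{CL} proved convergence of the graph Laplacian, with an error that is polynomial in $1/\varepsilon$, given a uniform bound on the perturbations of the inner products. Li, Kluger and Landa~\cite{LKL} recovered the clean distances of intrinsically low-dimensional data, again under sub-Gaussian noise. All of these are upper bounds. They leave open whether the additional assumptions are needed, and whether another estimator could do without them.

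The stability of matrix scaling has also been studied for general matrices. Concentration results for matrices with independent entries appear in~\cite{L,DLP}. The second of these papers also proves a Lipschitz bound in the Hellinger distance, with a constant that is exponential in the largest transport cost, and shows that the constant must diverge with the cost. Malavolta et al.~\cite{MNRW} used a matrix supported on a long cycle to show that an exponentially small perturbation can change the scaled matrix by a constant. These negative results concern deterministic perturbations and one particular map, so they do not bound the error of estimators in the noise model of~\eqref{eq:LCK}.

\subsection{Contributions}
We prove matching lower and upper bounds under the assumptions of~\eqref{eq:LCK}, and under their analogue for moments of any order $r\geq2$.

Our main result, Theorem~\ref{thm:main}, gives the minimax error for large samples. It shows that an exponential dependence on $1/\varepsilon$ is unavoidable for every estimator, and it identifies the exponent exactly. Theorem~\ref{thm:small} treats small samples, for which $\tW$ itself is optimal. For $r=2$, these results determine the minimax error for all $n$, $m$ and $\varepsilon\leq1$ up to a constant, except in one window where a factor of $\log n$ remains (Remark~\ref{rem:window}). Theorem~\ref{thm:fixed} gives the exact dependence on $n$ of the error of $\tW$ at a fixed width, and settles the proportional case raised in~\cite{LCK}.

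The lower bounds come from three examples, described in Section~\ref{sec:examples}. The proofs are in the appendices.

\section{Main results}\label{sec:main}
Fix a real $r\geq2$ and $C_\eta>0$. Let $\cP_r$ be the class of models in which $\Vert\x_i\Vert\leq1$ for all $i$, and the noise vectors are pairwise independent, have mean zero, and satisfy
\begin{equation}
\E|\langle\eta_i,\theta\rangle|^r\leq(C_\eta/m)^{r/2}\qquad\text{for all unit vectors }\theta\in\mathbb{R}^m. \label{eq:moment}
\end{equation}
The class $\cP_2$ is exactly the one in~\eqref{eq:LCK}. Throughout, $n\geq4$, $m\geq2$ and $0<\varepsilon\leq1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $r$ and $C_\eta$, unless stated otherwise.

The rows of $W$ are probability distributions, and we measure the error of a nonnegative matrix $V$ by the average squared Hellinger distance between corresponding rows,
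\begin{equation}
\cL(V,W)=\frac1n\sum_{i\neq j}\left(\sqrt{V_{i,j}}-\sqrt{W_{i,j}}\right)^2.
\end{equation}
If $V$ is row-stochastic with zero diagonal, then $\cL\leq2$ and $\cL\leq\frac1n\sum_{i,j}|V_{i,j}-W_{i,j}|\leq2\sqrt{\cL}$. For such $V$, and for fixed $n$ and $\varepsilon$, $\cL$ is also equivalent to the squared Frobenius error. The \textit{minimax error} is
\begin{equation}
\cR_r(n,m,\varepsilon)=\inf_V\ \sup_{\cP_r}\ \E\,\cL\big(V(\tx_1,\ldots,\tx_n),W\big),
\end{equation}
where the infimum is over all measurable estimators. We will also use the \textit{clipped} affinity matrix
\begin{equation}
\hW=\cS(\widehat G),\qquad\widehat G_{i,j}=\beta\max\{-1,\min\{1,\langle\tx_i,\tx_j\rangle\}\}.
\end{equation}

\begin{thm}[Minimax error for large samples]\label{thm:main}
If $n\geq\min\{e^{2/\varepsilon},m^{r/2}\}$, then
\begin{equation}
\cR_r(n,m,\varepsilon)\asymp\min\left\{1,\ \frac{1}{m\varepsilon^2}+\frac{e^{2/\varepsilon}}{m^{r/2}}\right\},
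\end{equation}
and $\hW$ attains this order. In particular, $\cR_2(n,m,\varepsilon)\asymp\min\{1,e^{2/\varepsilon}/m\}$ for $n\geq\min\{e^{2/\varepsilon},m\}$.
\end{thm}
The proof is in Appendix~\ref{app:main}. When $m\to\infty$ and $n\geq m^{r/2}$, the theorem says that a uniformly consistent estimator exists if and only if $2/\varepsilon-(r/2)\log m\to-\infty$. The critical width is therefore
\[
\varepsilon=\frac{4}{r\log m},
\]
whatever the noise level $C_\eta$. For $r=2$ and $m=10^4$, this is about $0.22$. In contrast, for fixed $n$ any $\varepsilon\gg m^{-1/2}$ suffices, by Theorem~\ref{thm:small} below.

The rate has a simple explanation. Condition~\eqref{eq:moment} allows two independent noise vectors to take the same value of unit norm with probability of order $m^{-r/2}$. When they do, the kernel multiplies the affinity of the pair by $e^{2/\varepsilon}$, and the pair cannot be told apart from two clean points that coincide. Since an inner product can move from $-1$ to $1$, and the scaling factors move as well, one might expect an exponent of $4/\varepsilon$ or more. Lemmas~\ref{lem:stab} and~\ref{lem:factors} rule this out.

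\begin{thm}[Minimax error for small samples]\label{thm:small}
For every model in $\cP_2$, both $\E\cL(\tW,W)$ and $\E\cL(\hW,W)$ are $\lesssim n/(m\varepsilon^2\log n)$. Moreover, if $n\leq e^{1/(6\varepsilon)}$, then
\begin{equation}
\cR_2(n,m,\varepsilon)\asymp\min\left\{1,\ \frac{n}{m\varepsilon^2\log n}\right\}.
\end{equation}
\end{thm}
The proof is in Appendix~\ref{app:small}. For narrow kernels, then, no estimator improves on $\tW$ by more than a constant factor in the worst case. The situation is different for a fixed width and a growing sample.

\begin{thm}[Error of $\tW$ at a fixed width]\label{thm:fixed}
Fix $\varepsilon$, and let the constants depend on it.
\begin{enumerate}
\item[(a)] For all $n$ and $m$,
\[
\sup_{\cP_r}\E\cL(\tW,W)\asymp\frac1m+\min\left\{\frac{n}{m^{r/2}\log^rn},\ \frac{1}{\log^{r/2}m}\right\}.
\]
\item[(b)] Let $m\to\infty$ along any sequence of models in $\cP_r$. If $n=\mathcal{O}(m^{r/4})$, then $\Vert\tW-W\Vert_F=\mathcal{O}_p(m^{-1/2})$. If $n=o(m^{r/4}\log^{r/2}m)$, then $\Vert\tW-W\Vert_F=\mathcal{O}_p(m^{-1/2+\delta})$ for every $\delta>0$. With no restriction on $n$, $\Vert\hW-W\Vert_F=\mathcal{O}_p(m^{-1/2})$.
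\item[(c)] Let $m\to\infty$ with $n\geq c\,m^{r/4}\log^{r/2}m$ for some $c>0$. There is i.i.d.\ noise satisfying~\eqref{eq:moment} such that, for every choice of clean points in the unit ball, $\liminf\operatorname{Pr}\{\Vert\tW-W\Vert_2\geq1/2\}>0$.
\item[(d)] Let $r<4$ and $m\to\infty$, with $n/m$ tending to a positive constant. For the noise in (c) and every choice of clean points in the unit ball, with probability tending to one, $\tW$ has $\Omega(m^{2-r/2}/\log^rm)$ eigenvalues that are at least $1-\mathcal{O}(1/m)$. The matrix $W$ has only $\mathcal{O}(1)$ eigenvalues above $1/2$.
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:fixed}. By (b) and (c), the conclusion of~\eqref{eq:LCK} is guaranteed for $n\asymp m$ if and only if $r\geq4$. This resembles the fourth-moment condition for the largest eigenvalue of a sample covariance matrix~\cite{BSY}. Under the original assumption $r=2$ and with $n\asymp m$, the worst-case value of $\E\cL(\tW,W)$ is of order $1/\log^2m$ rather than $1/m$, and by (d) the Frobenius error can be as large as a multiple of $m^{1/2}/\log m$.

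\begin{remark}[The remaining window]\label{rem:window}
For $r=2$, Theorems~\ref{thm:main} and~\ref{thm:small} omit only the range $e^{1/(6\varepsilon)}<n<\min\{m,e^{2/\varepsilon}\}$. There, Propositions~\ref{prop:signs} and~\ref{prop:collide} below (with Lemma~\ref{lem:reduction}) and Theorem~\ref{thm:small} give $n/m\lesssim\cR_2\lesssim(n\log n)/m$. We do not determine the logarithmic factor.
\end{remark}

\begin{remark}[Known covariances]
The minimax error $\cR_2$ is unchanged if we require $\Sigma_i=C_\eta m^{-1}I_m$ for all $i$. Given any model in $\cP_2$, add to each $\eta_i$, independently and with probability $\delta$, a centered Gaussian vector with covariance $(C_\eta m^{-1}I_m-\Sigma_i)/\delta$. The covariances then have the required value, and the expected error of any estimator is at least $(1-\delta)^n$ times its former value. Now let $\delta\to0$.
\end{remark}

\section{Examples}\label{sec:examples}
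An example on which $\tW$ fails gives a lower bound for all estimators, provided that the noisy points could themselves have been the clean ones. This is a form of Le Cam's method, with two priors that produce the same distribution of observations.

\begin{lem}\label{lem:reduction}
If a model in $\cP_r$ always has $\Vert\tx_i\Vert\leq1$ for all $i$, then $\cR_r(n,m,\varepsilon)\geq\frac14\E\cL(\tW,W)$.
\end{lem}
\begin{proof}
Let $V$ be an estimator with worst-case expected error $R$, so that $\E\cL(V,W)\leq R$. Each realization of $\tx_1,\ldots,\tx_n$, with zero noise, is also a model in $\cP_r$, and its clean matrix is $\tW$. Hence $\cL(V,\tW)\leq R$. The claim follows from $\cL(\tW,W)\leq2\cL(V,W)+2\cL(V,\tW)$.
\end{proof}

In all three examples the noise vectors are mutually independent.

\subsection{Example 1: Random signs}
The first example accounts for ordinary fluctuations of the inner products. Let $\x_i=\mathbf{0}$, and let the coordinates of the $\eta_i$ be independent and uniform on $\{\pm c_1m^{-1/2}\}$, where $c_1=\min\{1,\sqrt{C_\eta/r}\}$. Khintchine's inequality gives~\eqref{eq:moment}, and $\Vert\tx_i\Vert\leq1$.

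\begin{prop}\label{prop:signs}
In this model, $\E\cL(\tW,W)\gtrsim\min\{1,1/(m\varepsilon^2)\}$.
\end{prop}
The proof is in Appendix~\ref{app:signs}.

\subsection{Example 2: Colliding noise vectors}
Next, we draw the noise from a set of directions that is about as small as~\eqref{eq:moment} permits. For $r=2$ the standard basis would do. For general $r$ we use the following well-known property of random sign matrices; see~\cite{BDGJN}.

\begin{lem}\label{lem:frame}
Let $M=\lceil m^{r/2}\rceil$, with $m$ sufficiently large in terms of $r$. There are unit vectors $\mathbf{v}_1,\ldots,\mathbf{v}_M\in\mathbb{R}^m$ such that $|\langle\mathbf{v}_k,\mathbf{v}_l\rangle|\leq m^{-1/3}$ for $k\neq l$, and $\sum_k|\langle\mathbf{v}_k,\theta\rangle|^r\leq C_r$ for all unit $\theta$, where $C_r$ depends only on $r$.
\end{lem}

Set $\mathbf{v}_0=\mathbf{0}$ and $c_0=\min\{1/100,\ C_\eta^{r/2}/(2^rC_r)\}$. Given a level $A>0$, let
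\[
p=c_0\min\{1,(\beta/A)^{r/2}\},\qquad q=p/M,\qquad\nu=(n-1)q.
\]
Draw independent labels $\ell_1,\ldots,\ell_n$, which take each of the values $1,\ldots,M$ with probability $q$ and are $0$ otherwise. Define
\begin{equation}
\mathbf{s}_i=\sqrt{A/\beta}\,\mathbf{v}_{\ell_i},\qquad\eta_i=\mathbf{s}_i-\E\mathbf{s}_i. \label{eq:spike}
\end{equation}
This noise is i.i.d., and it satisfies~\eqref{eq:moment} because $\E|\langle\eta_i,\theta\rangle|^r\leq2^rqC_r(A/\beta)^{r/2}$. Write $N=\min\{n,m\}$. Our first choice of $A$ keeps the observations in the unit ball.

\begin{prop}\label{prop:collide}
Let $N$ be sufficiently large in terms of $r$, let $e^A=\min\{e^\beta,n,m^{r/2}\}$, and let $\x_i=\E\mathbf{s}_1$ for all $i$. Then $\Vert\tx_i\Vert\leq1$ and $\E\cL(\tW,W)\gtrsim e^Am^{-r/2}$.
\end{prop}

Our second choice cuts the colliding points off from the rest of the graph. A \textit{group} is the set of all indices that share a given nonzero label. Let $T$ be the number of indices with a nonzero label, and let $X_i$ be the number of $j\neq i$ with $\ell_j=\ell_i$. We call $i$ \textit{crowded} if
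\begin{equation}
\ell_i\neq0,\qquad X_i\geq\max\{1,\nu/4\},\qquad T\leq9+10np. \label{eq:crowded}
\end{equation}

\begin{prop}\label{prop:isolate}
Let $A=(r+4)\log N$, with $N$ sufficiently large in terms of $r$, $C_\eta$ and $\varepsilon$. For any clean points in the unit ball, and any crowded index $i$ with group $I$,
\[
\sum_{j\in I}\tW_{i,j}\geq1-\frac1N,\qquad\sum_{j\in I}W_{i,j}\leq\frac1{16}.
\]
\end{prop}
These three statements are proved in Appendix~\ref{app:collide}. The noise in Proposition~\ref{prop:isolate} is mild, with $\Vert\eta_i\Vert=\mathcal{O}(\sqrt{\log N})$. It does harm because two colliding points serve as each other's self-loops, which undoes the benefit of removing the diagonal.

\subsection{Example 3: Odd cycles}
A collision changes only a few rows, and this falls short of Theorem~\ref{thm:small} by a factor of $\log n$. In the last example, a single noisy point changes a number of rows proportional to $\log n$.

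Suppose that $n\leq m$ and $\beta\geq12\log n$, and that $n$ exceeds a large absolute constant. Let $A=4\log n$, and let $L\geq3$ be the largest odd integer not exceeding $(\log n)/24$. Arrange some of the indices in $\lfloor n/(2L)\rfloor$ disjoint cycles of length $L$, and write $i^+$ for the successor of $i$. These cycles contain between $n/4$ and $n/2$ indices, so we can assign to them orthonormal vectors $\{\mathbf{e}_i,\mathbf{e}_i'\}$. The points on the cycles are noiseless:
\[
\tx_i=\x_i=\sqrt{A/\beta}\,(\mathbf{e}_i+\mathbf{e}_{i^+})+\tfrac12\mathbf{e}_i'.
\]
Three more points are fixed at the origin. The remaining points, at least $n/4$ of them, are independent and are called \textit{free}. For each cycle index $i$, a free point equals $(2A/\beta)\mathbf{e}_i'$ with probability
\[
q=\min\left\{\frac1{4nL},\ \frac{C_\eta\beta^2}{4A^2m}\right\},
\]
in which case we say that it \textit{hits} $i$. Otherwise it equals $\mathbf{0}$. Its clean position is its mean, and its covariance has norm at most $4qA^2/\beta^2\leq C_\eta/m$. Since $\beta\geq3A$, all observations lie in the unit ball.

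\begin{prop}\label{prop:cycles}
In this model, $\E\cL(\tW,W)\gtrsim\min\{1,n/(m\varepsilon^2\log n)\}$.
\end{prop}
The proof is in Appendix~\ref{app:cycles}. The edges of an undisturbed odd cycle have weight close to $1/2$. A hit takes one vertex away, and the row sums then force the weights on the remaining path to alternate between values near $1$ and near $0$. Propagation of the marginal constraints along a cycle is also the mechanism in~\cite[Lemma 3.1]{MNRW}. Here the cycle must be realized by a Gaussian kernel, whose positive off-cycle entries are the reason for the logarithmic length.

\section{Summary and discussion}
Moment conditions on the noise support the doubly-stochastic normalization over a limited range. The normalization stops being reliable in the spectral and Frobenius norms once $n$ is of order $m^{r/4}\log^{r/2}m$. Clipping the inner products removes this restriction, provided that a bound on the norms of the clean points is known. The restriction to widths above $4/(r\log m)$ in large samples cannot be removed by any method.

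The clean configurations in our minimax lower bounds span many dimensions. An estimator that knows the clean data to be of low rank may therefore do better, although parts (c) and (d) of Theorem~\ref{thm:fixed} show that $\tW$ fails for such data too. The minimax error under a rank constraint remains open, as do the logarithmic factor in Remark~\ref{rem:window} and the analogue of Theorem~\ref{thm:small} for $r>2$.

\begin{appendices}

\section{Auxiliary results}\label{app:aux}
In the appendices, a sum without indices runs over ordered pairs $i\neq j$, and the operations inside it are entrywise. For a model in $\cP_r$, the perturbation $Z=\tG-G$ has entries
\begin{equation}
Z_{i,j}=\beta\left(\langle\x_i,\eta_j\rangle+\langle\eta_i,\x_j\rangle+\langle\eta_i,\eta_j\rangle\right). \label{eq:Z}
\end{equation}
Minkowski's inequality in $L^{r/2}$, applied to the squared coordinates, gives $\E\Vert\eta_i\Vert^r\leq C_\eta^{r/2}$. Conditioning on $\eta_j$ then gives $\E|\langle\eta_i,\eta_j\rangle|^r\leq C_\eta^rm^{-r/2}$. Hence, for $i\neq j$,
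\begin{equation}
\E|Z_{i,j}|^r\lesssim\beta^rm^{-r/2},\qquad\E Z_{i,j}^2\lesssim\beta^2/m. \label{eq:Zmoments}
\end{equation}

\begin{lem}\label{lem:entries}
If $|G_{i,j}|\leq b$ for all $i\neq j$, then $W=\cS(G)$ has $u_i^2\leq e^{3b}/(n-2)$ and $W_{i,j}\leq e^{4b}/(n-2)$.
\end{lem}
\begin{proof}
For distinct $i,j,k$ we have $u_i^2W_{j,k}\leq e^{3b}W_{i,j}W_{i,k}$. Fix $i$ and sum over $j$ and $k$. The entries $W_{j,k}$ sum to $n-2$, and the products $W_{i,j}W_{i,k}$ sum to at most $1$. This proves the first bound, and the second follows from~\eqref{eq:S}.
\end{proof}

The next lemma collects four deterministic stability bounds. Part (i) reflects the characterization of matrix scaling as an information projection~\cite{Cs}. Parts (ii) and (iii) start from a standard identity for the symmetrized relative entropy. Part (iv) is a global counterpart of the linearization in~\cite{LCK}, which also rests on the invertibility of $I_n+W$; see also~\cite[Lemma 3.3]{CL}.

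\begin{lem}\label{lem:stab}
Let $G$ and $Z$ be any real symmetric matrices, let $W=\cS(G)$ and $W'=\cS(G+Z)$, and write $\cL=\cL(W',W)$. Then:
\begin{enumerate}
\item[(i)] $n\cL\leq\sum W(e^Z-1-Z)$.
\item[(ii)] $n\cL\leq\sum\left(\sqrt n\,W+2/\log n\right)Z^2$.
\item[(iii)] $\Vert W'-W\Vert_F\leq w_{\max}\left(\sum Z^2\right)^{1/2}$, where $w_{\max}$ is the largest entry of $W$ and $W'$.
\item[(iv)] If $\lambda_{\min}\{W\}\geq-1/2$, then $n\cL\leq196\sum\min\{W(e^{Z/2}-1)^2,\ W+W'\}$.
\end{enumerate}
\end{lem}
\begin{proof}
We can write $W'_{i,j}=W_{i,j}e^{h_{i,j}+Z_{i,j}}$ with $h_{i,j}=f_i+f_j$. Both matrices are doubly-stochastic, so
\begin{equation}
\sum(W'_{i,j}-W_{i,j})(g_i+g_j)=0\qquad\text{for every }\mathbf{g}\in\mathbb{R}^n. \label{eq:margins}
\end{equation}

(i) Using $\log y\geq2(1-y^{-1/2})$, then~\eqref{eq:margins}, and then $-h\leq e^{-h}-1$, we get
\[
n\cL\leq\sum W\log\frac{W}{W'}=-\sum W'h-\sum WZ\leq\sum W'(e^{-h}-1)-\sum WZ=\sum W(e^Z-1-Z).
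\]

(ii) By~\eqref{eq:margins},
\begin{equation}
J\overset{\text{def}}{=}\sum(W'-W)\log\frac{W'}{W}=\sum(W'-W)Z. \label{eq:J}
\end{equation}
The pairs with $|Z|\leq\frac12|\log(W'/W)|$ contribute at most $J/2$ to the last sum. Consider any other pair. If $|Z|\leq\frac14\log n$, then $|W'-W|\leq W(e^{2|Z|}-1)\leq2\sqrt n\,W|Z|$. Otherwise $|W'-W|\leq1\leq4|Z|/\log n$. Hence $J\leq4\sum(\sqrt n\,W+2/\log n)Z^2$. Finally, $J\geq4n\cL$, because $(a-b)\log(a/b)\geq4(\sqrt a-\sqrt b)^2$ for $a,b>0$.

(iii) We have $J\geq\Vert W'-W\Vert_F^2/w_{\max}$. Apply the Cauchy--Schwarz inequality to the last sum in~\eqref{eq:J}.

(iv) Let $P=W+W'$, and consider the inner product $\langle y,y'\rangle_P=\sum Pyy'$. Define
\[
t=\frac{W'-W}{P}=\tanh\frac{h+Z}{2},\qquad\tau=\tanh\frac h2,\qquad g_i=\tanh\frac{f_i}{2},\qquad\gamma_{i,j}=g_i+g_j.
\]
The addition formula for $\tanh$ gives $\tau_{i,j}=\gamma_{i,j}/(1+g_ig_j)$, so $\tau\gamma\geq\gamma^2/2$. By~\eqref{eq:margins}, $\langle t,\gamma\rangle_P=0$. Therefore $\frac12\Vert\gamma\Vert_P^2\leq\langle\tau-t,\gamma\rangle_P$, and so $\Vert\gamma\Vert_P\leq2\Vert t-\tau\Vert_P$. The eigenvalue assumption gives
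\[
\Vert\gamma\Vert_P^2\geq\sum W\gamma^2=2\Vert\mathbf{g}\Vert^2+2\mathbf{g}^TW\mathbf{g}\geq\Vert\mathbf{g}\Vert^2,
\]
while $|\tau_{i,j}|\leq|g_i|+|g_j|$ gives $\Vert\tau\Vert_P^2\leq8\Vert\mathbf{g}\Vert^2$. Altogether,
\[
\sqrt{n\cL}\leq\Vert t\Vert_P\leq(1+2\sqrt8)\Vert t-\tau\Vert_P\leq7\Vert t-\tau\Vert_P.
\]
It remains to bound each term $P(t-\tau)^2$. It is at most $4P$. Also, with $a=e^h$ and $y=e^Z$,
\[
P(t-\tau)^2=\frac{4Wa^2(y-1)^2}{(ay+1)(a+1)^2}\leq4W(\sqrt y-1)^2,
\]
since $(ay+1)(1+a)\geq a(\sqrt y+1)^2$ by the Cauchy--Schwarz inequality.
\end{proof}

\section{Proof of Proposition~\ref{prop:signs}}\label{app:signs}
Here $W_{i,j}=1/(n-1)$. Let $w=(n-1)\tW$. By exchangeability, $\E\cL(\tW,W)=\E(\sqrt{w_{1,2}}-1)^2$. The scaling factors cancel in
\[
D\overset{\text{def}}{=}\log\frac{w_{1,2}w_{3,4}}{w_{1,3}w_{2,4}}=\beta\langle\eta_1-\eta_4,\eta_2-\eta_3\rangle.
\]
One of these four entries has $|\log w|\geq|D|/4$, and $(\sqrt w-1)^2\gtrsim\min\{1,\log^2w\}$. Hence $\E\cL(\tW,W)\gtrsim\E\min\{1,D^2\}$. The variable $D$ is a sum of $m$ i.i.d.\ symmetric terms, with $\E D^2=4c_1^4\beta^2/m$ and $\E D^4\leq4(\E D^2)^2$. By the Paley--Zygmund inequality, $D^2\geq\frac12\E D^2$ with probability at least $1/16$. \qed

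\section{Proofs of Lemma~\ref{lem:frame} and Propositions~\ref{prop:collide} and~\ref{prop:isolate}}\label{app:collide}
\begin{proof}[Proof of Lemma~\ref{lem:frame}]
Let $\Gamma$ be an $M\times m$ matrix of independent uniform signs, and let $\mathbf{v}_k$ be its $k$'th row divided by $\sqrt m$. Chevet's inequality~\cite[Theorem 8.7.1]{V} states that, for bounded sets $S_1\subset\mathbb{R}^m$ and $S_2\subset\mathbb{R}^M$,
\[
\E\sup_{\theta\in S_1,\ y\in S_2}\langle\Gamma\theta,y\rangle\leq C\big(\operatorname{w}(S_1)\operatorname{rad}(S_2)+\operatorname{w}(S_2)\operatorname{rad}(S_1)\big),
\]
where $\operatorname{w}$ is the Gaussian width and $\operatorname{rad}$ is the largest Euclidean norm of an element. Take for $S_1$ the unit sphere and for $S_2$ the unit ball of the norm dual to $\ell_r$. Both radii are $1$, so
\[
\E\sup_{\Vert\theta\Vert=1}\Vert\Gamma\theta\Vert_r\leq C(\sqrt m+\sqrt r\,M^{1/r})\lesssim\sqrt m.
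\]
By Markov's inequality, the bound on $\sum_k|\langle\mathbf{v}_k,\theta\rangle|^r$ holds with probability at least $1/2$ for a suitable $C_r$. By Hoeffding's inequality, the bound on the inner products fails with probability at most $M^2\exp(-m^{1/3}/2)$, which is below $1/2$ for large $m$.
\end{proof}

Before turning to the propositions, we show that for every level $A$ and every $i$,
\begin{equation}
\operatorname{Pr}\{i\text{ is crowded}\}\geq\frac{p}{16}\cdot\frac{\nu}{1+\nu}. \label{eq:pcrowded}
\end{equation}
Condition on a nonzero value of $\ell_i$. Then $X_i$ is binomial, with mean $\nu$ and second moment at most $\nu+\nu^2$. The Paley--Zygmund and Markov inequalities give
\[
\operatorname{Pr}\{\nu/2<X_i\leq8(1+\nu)\}\geq\left(\frac14-\frac18\right)\frac{\nu}{1+\nu}.
\]
Given the group of $i$, every other label is nonzero with probability $(p-q)/(1-q)\leq p$. So, with probability at least $1/2$, at most $2np$ of them are nonzero. On these events $T\leq1+8(1+\nu)+2np\leq9+10np$, and~\eqref{eq:pcrowded} follows.

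We write $\cL_i=\sum_{j\neq i}\big(\tW_{i,j}^{1/2}-W_{i,j}^{1/2}\big)^2$, so that $\cL(\tW,W)$ is the average of the $\cL_i$. Since $p\leq1/100$ and $n$ is large, the existence of a crowded index implies that at least $n/2+1$ labels are zero.

\begin{proof}[Proof of Proposition~\ref{prop:collide}]
We have $\tx_i=\mathbf{s}_i$ and $2\leq A\leq\beta$, so $\Vert\tx_i\Vert\leq1$. The clean points coincide, so $W_{i,j}=1/(n-1)$. Write $w_{i,j}=(n-1)\tW_{i,j}=a_ia_je^{\tG_{i,j}}$. By the uniqueness of the scaling factors, $a_i$ depends on $i$ only through $\ell_i$.

Suppose that $i$ is crowded, and let $a_0$ be the factor of the points with label zero. These points are at the origin, so the row sum of one of them gives $a_0^2\,n/2\leq n-1$, and hence $a_0^2\leq2$. There are two cases.
\begin{itemize}
\item If $a_i^2<1/e$, then $w_{i,j}\leq\sqrt{2/e}<1$ for at least $n/2$ indices $j$, and so $\cL_i\gtrsim1$.
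\item If $a_i^2\geq1/e$, then $w_{i,j}\geq e^{A-1}\geq e$ for $X_i$ indices $j$, and so $\cL_i\gtrsim X_ie^A/n$.
\end{itemize}
Since $X_i\geq(1+\nu)/5$ and $p=c_0$, we deduce from~\eqref{eq:pcrowded} that
\[
\E\cL_i\gtrsim\frac{\nu}{1+\nu}\min\left\{1,\frac{(1+\nu)e^A}{n}\right\}\gtrsim\min\{1,\ nq,\ e^Aq\}.
\]
The right-hand side is $\gtrsim e^Am^{-r/2}$, because $q\asymp m^{-r/2}$ and $e^A\leq\min\{n,m^{r/2}\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:isolate}]
The kernel is invariant under translations, so $\tW=\cS(H)$ with $H_{j,k}=\beta\langle\x_j+\mathbf{s}_j,\x_k+\mathbf{s}_k\rangle$. Let $u_1,\ldots,u_n$ be the corresponding factors in~\eqref{eq:S}. For large $N$ we have $Am^{-1/3}\leq1$, and Lemma~\ref{lem:frame} gives
\[
\big|H_{j,k}-A\cdot\mathbf{1}\{\ell_j=\ell_k\neq0\}\big|\leq b,\qquad b=\beta+2\sqrt{\beta A}+1=\mathcal{O}(\sqrt{\log N}).
\]
For any $j\neq k$,
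\[
u_j\sum_{l\neq j,k}u_le^{H_{j,l}}=1-\tW_{j,k}=u_k\sum_{l\neq j,k}u_le^{H_{k,l}}.
\]
If $\ell_k\in\{0,\ell_j\}$, then $H_{k,l}\leq H_{j,l}+2b$ for all $l\neq j,k$, and therefore $u_k\geq e^{-2b}u_j$. Now sum an arbitrary row $j$ over the indices with label zero, and sum row $i$ over its group. This yields
\[
\frac n2\,e^{-3b}u_j^2\leq1\quad\text{for all }j,\qquad X_i\,e^{A-3b}u_i^2\leq1.
\]
Consequently,
\[
\sum_{j\notin I}\tW_{i,j}\leq e^bu_i\sum_{j=1}^nu_j\leq e^{4b}\sqrt{\frac{2n}{X_ie^A}}.
\]
By~\eqref{eq:crowded}, $n/X_i\leq\min\{n,8M/p\}$. Since $p$ is of order $\log^{-r/2}N$, this is at most $N^r$ for large $N$. The last display is thus at most $\sqrt2\,e^{4b}N^{-2}\leq1/N$.

For the clean matrix, Lemma~\ref{lem:entries} gives $\sum_{j\in I}W_{i,j}\leq e^{4\beta}(9+10np)/(n-2)$, which tends to zero as $N\to\infty$.
\end{proof}

\section{Proof of Proposition~\ref{prop:cycles}}\label{app:cycles}
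Let $u_i=e^{f_i}$ be the factors of $\tW=\cS(\tG)$, and let $U=\sum_iu_i$. All entries of $\tG$ are nonnegative, so $u_i(U-u_i)\leq1$ for every $i$. Each of the three points fixed at the origin has a factor of at least $1/U$, so $U-u_i\geq2/U$ for every $i$. It follows that $u_i\leq U/2$, and then that $u_iU\leq2$. Summing over $i$, we obtain
\begin{equation}
U\leq\sqrt{2n}. \label{eq:U}
\end{equation}
This holds for every realization, which lets us analyze one cycle at a time.

\paragraph{A cycle with no hit.} For $i$ on the cycle, $\tG_{i,j}=A$ if $j$ is one of its two neighbors, and $\tG_{i,j}=0$ for every other $j\neq i$. By the uniqueness of the scaling factors, they take a common value $u$ on the cycle, and $u^2e^A\leq1$. The mass of row $i$ outside its two edges is at most $uU\leq n^{-2}\sqrt{2n}\leq1/2$. Hence every edge of the cycle has $\tW_{i,j}\geq1/4$.

\paragraph{A cycle with exactly one hit.} Relabel the hitting point as $0$, and the cycle as $1,\ldots,L$, starting from the vertex that is hit. Write $i\sim j$ if $\{i,j\}$ is $\{0,1\}$ or an edge of the cycle. There are $L+1$ such edges. We have $\tG_{i,j}=A$ on them, and $\tG_{i,j}=0$ on every other pair that involves one of $0,\ldots,L$. For $0\leq i\leq L$, let $\mu_i$ be the mass of row $i$ outside these edges, and let $\mu=\sum_{i=0}^L\mu_i$.

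The edges $\{0,1\},\{2,3\},\ldots,\{L-1,L\}$ form a perfect matching, and $f_i+f_j+A\leq0$ on each of them. Thus
\[
2\sum_{i=0}^Lf_i\leq-(L+1)A.
\]
On the other hand, $\mu_i\leq u_iU$, so $f_i\geq\log\mu_i-\frac12\log(2n)$ by~\eqref{eq:U}. Using the row sums and $y\log y\geq-1/e$, and summing over ordered pairs $i\sim j$, we get
\begin{align*}
2\sum_{i=0}^Lf_i&=\sum_{i\sim j}\tW_{i,j}(\log\tW_{i,j}-A)+2\sum_{i=0}^L\mu_if_i\\
&\geq-\frac{4(L+1)}{e}-A(L+1-\mu)-\mu\log(2n).
\end{align*}
Comparing the two bounds gives $\mu\,(A-\log(2n))\leq4(L+1)/e$. Since $A-\log(2n)\geq2\log n$ and $L+1\leq(\log n)/12$, we conclude that $\mu\leq1/16$.

Let $1\leq k\leq(L-1)/2$. All neighbors of the $k$ vertices $0,2,\ldots,2k-2$ lie among the $k$ vertices $1,3,\ldots,2k-1$. The mass between these two sets is therefore at least $k-\mu$. The rows of the second set have total mass $k$, and so $\tW_{2k-1,2k}\leq\mu\leq1/16$.

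\paragraph{Averaging.} Let $\rho=nLq$, so that $\rho\leq1/4$ and $\rho\asymp\min\{1,n\beta^2/(m\log n)\}$. Fix an edge $\{i,i^+\}$. With probability at least $3/4$ its cycle has no hit, and then $\tW_{i,i^+}^{1/2}\geq1/2$. There are $(L-1)/2$ vertices at which a single hit forces $\tW_{i,i^+}^{1/2}\leq1/4$. The probability that the cycle has exactly one hit, located at one of these vertices, is at least $\frac n4\cdot\frac{L-1}{2}\,q\cdot\frac34\gtrsim\rho$.

The deterministic number $W_{i,i^+}^{1/2}$ is at distance at least $1/8$ from one of the intervals $[0,1/4]$ and $[1/2,1]$. Hence $\E\big(\tW_{i,i^+}^{1/2}-W_{i,i^+}^{1/2}\big)^2\gtrsim\rho$. Summing over the edges, of which there are at least $n/4$, and dividing by $n$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We begin with the lower bound. Lemma~\ref{lem:reduction} and Proposition~\ref{prop:signs} give $\cR_r\gtrsim\min\{1,\beta^2/m\}$. By assumption, $\min\{e^\beta,n,m^{r/2}\}=\min\{e^\beta,m^{r/2}\}$. If $N=\min\{n,m\}$ is large, Lemma~\ref{lem:reduction} and Proposition~\ref{prop:collide} therefore give $\cR_r\gtrsim\min\{1,e^\beta m^{-r/2}\}$. If $N$ is bounded, this second bound follows from the first, since then $\min\{1,e^\beta m^{-r/2}\}\leq\min\{1,n/m\}=N/m\lesssim1/m$.

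For the upper bound we may assume that $e^\beta\leq m^{r/2}$, because $\cL(\hW,W)\leq2$. Then $n\geq e^\beta$. The exponent comes from the following lemma. It shows that, although $e^{-G_{i,j}}$ can be as large as $e^\beta$, its average with respect to $W$ is bounded once $n\geq e^\beta$.

\begin{lem}\label{lem:factors}
If $\Vert\x_i\Vert\leq1$ for all $i$, then the matrices in~\eqref{eq:W} satisfy $\sum We^{-G}=\sum u_iu_j\leq8n+20e^\beta$.
\end{lem}
\begin{proof}
Order the points so that $u_1\geq\cdots\geq u_n$, and let $1\leq k<n$. Since $\Vert\x_1+\cdots+\x_{k+1}\Vert^2\geq0$, the average of $G_{i,j}$ over distinct $i,j\leq k+1$ is at least $-\beta/k$. By Jensen's inequality,
\[
k+1\geq\sum_{i,j\leq k+1}W_{i,j}\geq u_{k+1}^2\,k(k+1)\,e^{-\beta/k}.
\]
By the convexity of the exponential, it follows that $u_{k+1}\leq k^{-1/2}e^{\beta/(2k)}\leq k^{-1/2}+k^{-3/2}e^{\beta/2}$. Hence $U'=\sum_{j\geq2}u_j\leq2\sqrt n+3e^{\beta/2}$. The first row sum gives $u_1U'\leq e^\beta$. Finally, $\sum u_iu_j\leq2u_1U'+(U')^2\leq8n+20e^\beta$.
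\end{proof}

We also need a scalar inequality. For real $g$ and $z$ with $z\leq\beta-g$,
\begin{equation}
e^z-1-z\leq z^2+C'_r\,e^\beta(1+e^{-g})\,|z/\beta|^r, \label{eq:scalar}
\end{equation}
where $C_r'$ depends only on $r$. Indeed, the first term suffices for $z\leq1$. For $1<z\leq\beta/2$, we have $e^z\leq e^{\beta/2}z^r\leq C'_re^\beta(z/\beta)^r$, because $\beta^re^{-\beta/2}$ is bounded. For $z>\beta/2$, we have $e^z\leq e^{\beta-g}\leq2^re^{\beta-g}(z/\beta)^r$.

Let $\widehat Z=\widehat G-G$. Since $|G_{i,j}|\leq\beta$, clipping gives $|\widehat Z_{i,j}|\leq|Z_{i,j}|$ and $\widehat Z_{i,j}\leq\beta-G_{i,j}$. Combining Lemma~\ref{lem:stab}(i) with~\eqref{eq:scalar},~\eqref{eq:Zmoments} and Lemma~\ref{lem:factors}, we obtain
\[
\E\cL(\hW,W)\lesssim\frac{\beta^2}{m}+\frac{e^\beta}{m^{r/2}}\cdot\frac1n\sum W(1+e^{-G})\leq\frac{\beta^2}{m}+\frac{e^\beta}{m^{r/2}}\left(9+\frac{20e^\beta}{n}\right).
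\]
Since $n\geq e^\beta$, this is the required bound. \qed

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}
The three terms in~\eqref{eq:Z} are uncorrelated. Lemma~\ref{lem:stab}(ii) thus gives a bound that is explicit in the covariances:
\[
\E\cL(\tW,W)\leq\frac{\beta^2}{n}\sum_{i\neq j}\left(\sqrt n\,W_{i,j}+\frac{2}{\log n}\right)\left(\x_i^T\Sigma_j\x_i+\x_j^T\Sigma_i\x_j+\operatorname{Tr}\{\Sigma_i\Sigma_j\}\right)\lesssim\frac{\beta^2n}{m\log n}.
\]
The same bound holds for $\hW$, since $|\widehat Z_{i,j}|\leq|Z_{i,j}|$.

For the lower bound, note that $n\leq e^{1/(6\varepsilon)}$ is the condition $\beta\geq12\log n$. If $n>m$, then $e^\beta>m$, and Theorem~\ref{thm:main} gives $\cR_2\gtrsim1$. If $n\leq m$, apply Lemma~\ref{lem:reduction}, together with Proposition~\ref{prop:cycles} when $n$ is large and with Proposition~\ref{prop:signs} when $n$ is bounded. \qed

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
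All constants in this appendix may depend on $\varepsilon$.

\paragraph{Upper bound in (a).} If $n<2+2e^{4\beta}$, the bound follows from Theorem~\ref{thm:small}, as $\cP_r\subset\cP_2$. Assume otherwise. The matrix $(e^{G_{i,j}})$, with its diagonal included, is positive semidefinite by the Schur product theorem. So is $W+\operatorname{diag}(u_i^2e^{G_{i,i}})$, and Lemma~\ref{lem:entries} gives $\lambda_{\min}\{W\}\geq-e^{4\beta}/(n-2)\geq-1/2$.

Let $\kappa>0$. For $|z|\leq\kappa$ we have $(e^{z/2}-1)^2\leq z^2+e^\kappa|z|^r$. By Lemma~\ref{lem:stab}(iv) and~\eqref{eq:Zmoments},
\[
\E\cL(\tW,W)\lesssim\frac1m+\frac{e^\kappa}{m^{r/2}}+\frac1n\,\E\sum(W+\tW)\,\mathbf{1}\{|Z|>\kappa\}.
\]
First take $\kappa=\frac12\log n$. The entries of $W+\tW$ are at most $2$, so by Markov's inequality the third term is $\lesssim nm^{-r/2}\log^{-r}n$. This also bounds the second term.

Next take $\kappa=\frac12\log m$. By~\eqref{eq:Z}, $|Z_{i,j}|>\kappa$ implies $\max\{\Vert\eta_i\Vert,\Vert\eta_j\Vert\}\geq c\sqrt\kappa$ for a constant $c>0$. The rows and columns of $W+\tW$ sum to $2$, so the third term is at most $4\max_i\operatorname{Pr}\{\Vert\eta_i\Vert\geq c\sqrt\kappa\}\lesssim\log^{-r/2}m$. Again this bounds the second term.

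\paragraph{Lower bound in (a).} Proposition~\ref{prop:signs} gives the term $1/m$, which dominates the other term when $N=\min\{n,m\}$ is bounded. For large $N$, take the noise in Proposition~\ref{prop:isolate}, for which $p\asymp\log^{-r/2}N$. By the triangle inequality, a crowded index has $\cL_i\geq(\sqrt{1-1/N}-1/4)^2\geq1/2$. By~\eqref{eq:pcrowded}, for any clean points,
\[
\E\cL(\tW,W)\gtrsim p\min\{1,nq\}\asymp\min\left\{\frac1{\log^{r/2}N},\ \frac{n}{m^{r/2}\log^rN}\right\}.
\]
This suffices, since $N\leq m$ and $N\leq n$.

\paragraph{Part (b).} Let $\zeta=\max_{i\neq j}|Z_{i,j}|$. By~\eqref{eq:Zmoments}, $\zeta=\mathcal{O}_p(n^{2/r}m^{-1/2})$ and $(\sum Z^2)^{1/2}=\mathcal{O}_p(nm^{-1/2})$. Lemmas~\ref{lem:entries} and~\ref{lem:stab}(iii) give
\[
\Vert\tW-W\Vert_F\leq\frac{e^{4(\beta+\zeta)}}{n-2}\left(\sum Z^2\right)^{1/2}=e^{4\zeta}\,\mathcal{O}_p(m^{-1/2}).
\]
The two growth conditions give $\zeta=\mathcal{O}_p(1)$ and $\zeta=o_p(\log m)$, respectively. For $\hW$ the factor $e^{4\zeta}$ is absent, because $|\widehat G_{i,j}|\leq\beta$.

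\paragraph{Part (c).} Take the noise in Proposition~\ref{prop:isolate}. The assumption on $n$ gives $np\geq c'\sqrt M$ for some $c'>0$, and so $np/2\leq T\leq10np$ with probability tending to one. Given $T$, the nonzero labels are independent and uniform on $M$ values. Two of them coincide with probability at least $1-\exp(-T(T-1)/(2M))$, which is bounded away from zero.

In that case the largest group $I$ has at least $\max\{2,T/M\}\geq\max\{2,\nu/2\}$ members. They are all crowded, because $\max\{1,\nu/2-1\}\geq\max\{1,\nu/4\}$. If $\mathbf{g}$ is the indicator of $I$, normalized to unit length, Proposition~\ref{prop:isolate} gives $\mathbf{g}^T(\tW-W)\mathbf{g}\geq1-1/N-1/16\geq1/2$.

\paragraph{Part (d).} Now $\nu\to0$. Let $Y$ be the number of groups with at least two members. Then
\[
\E Y\geq M\binom n2q^2(1-q)^{n-2}=\Omega\left(\frac{m^{2-r/2}}{\log^rm}\right)\longrightarrow\infty.
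\]
Multinomial counts are negatively associated~\cite{JP}, so increasing functions of two different counts have nonpositive covariance. Hence $\operatorname{Var}Y\leq\E Y$. With probability tending to one, $Y\geq\frac12\E Y$ and $T\leq10np$, and then all members of these $Y$ groups are crowded. If $\mathbf{g}$ is constant on each of these groups and zero elsewhere, Proposition~\ref{prop:isolate} gives
\[
\mathbf{g}^T(I_n-\tW)\mathbf{g}=\frac12\sum\tW_{i,j}(g_i-g_j)^2\leq\frac2N\Vert\mathbf{g}\Vert^2.
\]
By the min-max principle, $\tW$ has at least $Y$ eigenvalues in $[1-2/N,1]$. On the other hand, Lemma~\ref{lem:entries} gives $\Vert W\Vert_F^2\leq ne^{4\beta}/(n-2)\leq2e^{4\beta}$, so $W$ has at most $8e^{4\beta}$ eigenvalues above $1/2$. \qed

\end{appendices}

\begin{thebibliography}{99}
\bibitem{BSY} Z.~D. Bai, J.~W. Silverstein, and Y.~Q. Yin. A note on the largest eigenvalue of a large dimensional sample covariance matrix. \textit{J. Multivariate Anal.}, 26, 1988.
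\bibitem{BDGJN} G. Bennett, L.~E. Dor, V. Goodman, W.~B. Johnson, and C.~M. Newman. On uncomplemented subspaces of $L_p$, $1<p<2$. \textit{Israel J. Math.}, 26, 1977.
\bibitem{CL} X. Cheng and B. Landa. Bi-stochastically normalized graph Laplacian: convergence to manifold Laplacian and robustness to outlier noise. arXiv:2206.11386.
\bibitem{Cs} I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \textit{Ann. Probab.}, 3, 1975.
\bibitem{DLP} D. Duan, H. Lyu, and W. Powell. Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schr\"odinger bridges. arXiv:2604.23461.
\bibitem{EK} N. El Karoui. On information plus noise kernel random matrices. \textit{Ann. Statist.}, 38, 2010.
\bibitem{EKW} N. El Karoui and H.-T. Wu. Graph connection Laplacian methods can be made robust to noise. \textit{Ann. Statist.}, 44, 2016.
\bibitem{JP} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \textit{Ann. Statist.}, 11, 1983.
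\bibitem{L} B. Landa. Scaling positive random matrices: concentration and asymptotic convergence. \textit{Electron. Commun. Probab.}, 27, 2022.
\bibitem{LC} B. Landa and X. Cheng. Robust inference of manifold density and geometry by doubly stochastic scaling. \textit{SIAM J. Math. Data Sci.}, 5, 2023. arXiv:2209.08004.
\bibitem{LCK} B. Landa, R.~R. Coifman, and Y. Kluger. Doubly-stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. \textit{SIAM J. Math. Data Sci.}, 3, 2021. arXiv:2006.00402.
\bibitem{LKL} K. Li, Y. Kluger, and B. Landa. Recovering the Euclidean geometry of high-dimensional data under heterogeneous noise. arXiv:2507.18520.
\bibitem{MNRW} G. Malavolta, H. Nieuwboer, A. Ramachandran, and M. Walter. Robustness of hidden-variable theories and matrix scaling. arXiv:2609.14519.
\bibitem{V} R. Vershynin. \textit{High-Dimensional Probability}. Cambridge University Press, first edition, 2018.
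\end{thebibliography}

\end{document}
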